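\documentclass[12pt,reqno]{amsart}

\usepackage{amssymb,amsmath,amsfonts}
\usepackage{enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}{Remark}[section]

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\veps}{\varepsilon}
\newcommand{\res}{\widehat{\varepsilon}}
\newcommand{\dn}{\widehat{D}_{n}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\numberwithin{equation}{section}

\begin{document}

\title[Durbin-Watson bounds in dynamic regressions]{Sharp asymptotic Durbin-Watson bounds with one lagged dependent variable, and their failure with two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Durbin-Watson bounds hold for every fixed design, but they were not established for regressions containing lagged dependent variables. We determine what remains of them, as the sample size $n$ grows, in a dynamic regression with Gaussian noise and $k=o(n)$ arbitrary exogenous regressors. With one lag whose coefficient stays in a compact subset of $(-1,1)$, the classical bounds test keeps its level uniformly. With one lag whose coefficient ranges over $[-1,1]$, it does so if and only if $k=o(\sqrt n)$, because the largest displacement of the statistic is $\pi^2/4-1$ times the classical one. For this model we find the exact worst-case tail on the central limit and moderate deviation scales, when $k$ is at most of the corresponding order, and we show that reading the tables at $3k/2$ regressors restores the level. With two or more lags and a unit root, the worst-case size tends to one as soon as $k$ tends to infinity, however slowly. The same then happens to the Breusch-Godfrey test.
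\end{abstract}

\maketitle

\section{Introduction}

This paper deals with the behavior of the Durbin-Watson statistic, uniformly over all designs, when the regressors include past values of the dependent variable. We consider the dynamic regression given, for $1\le t\le n$, by
\begin{equation}
\label{AR}
\left\{
\begin{array}{ccl}
X_t & = & \theta_1X_{t-1}+\dots+\theta_pX_{t-p}+z_t'\beta+\veps_t \vspace{1ex}\\
\veps_t & = & \rho\veps_{t-1}+V_t
\end{array}
\right.
\end{equation}
where the $V_t$ are independent with distribution $\cN(0,\sigma^2)$, $\sigma>0$. The initial values $X_0,\dots,X_{1-p}$ and the $n\times k$ matrix $Z$ with rows $z_t'$ are deterministic. The matrix $Z$ has rank $k$ and is otherwise arbitrary. We say that \eqref{AR} is a \textit{null model} if $\rho=0$. Let $\res_1,\dots,\res_n$ be the residuals of the least squares regression of $X_t$ on its $p$ lags and on $z_t$. The Durbin-Watson statistic and the associated correlation are
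\begin{equation}
\label{DW}
\dn=\frac{\sum_{t=2}^n(\res_t-\res_{t-1})^2}{\sum_{t=1}^n\res_t^{\,2}},\hspace{1.5cm} r_n=1-\frac{\dn}{2}.
\end{equation}

For static regressions, that is for $p=0$, Durbin and Watson \cite{DW50}, \cite{DW51} found a critical value $d_L$, depending only on the numbers of observations and of regressors, such that the test which rejects when $\dn<d_L$ has level $\alpha$ for every design. Their argument does not cover lagged dependent variables. In that case, Malinvaud \cite{Malinvaud} and Nerlove and Wallis \cite{NW} pointed out a bias of $\dn$ towards $2$. Durbin \cite{Durbin} proved that, in a fixed stable null model, $\sqrt n\,r_n$ is asymptotically normal with variance at most one. This supports the common opinion that the bounds test loses power in a dynamic regression but remains conservative. Following Inder \cite{Inder}, King and Wu \cite{KingWu} justified the use of the tables in the limit $\sigma\to0$. The usual substitute is the test of Breusch \cite{Breusch} and Godfrey \cite{Godfrey}. Nielsen \cite{Nielsen06} showed that it can be used in a fixed autoregression with deterministic terms, even with unit or explosive roots.

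For autoregressions without exogenous regressors, sharp limit theorems for $\dn$ are due to Bercu and Pro\"ia \cite{BP} and Pro\"ia \cite{Proia}. Our starting point is the paper of Bitseki Penda, Djellout and Pro\"ia \cite{BDP}, which gives the moderate deviation principle in the stable first-order case. It was extended to mildly stationary models by Jiang, Yang and Yu \cite{JYY}.

All these results follow one model, or one prescribed family of models. They do not provide the main feature of the theorem of Durbin and Watson, which is a bound valid for all designs at once. Moreover, the effect of the design on the static statistic is of order $k/n$, so that it is invisible in a central limit theorem with $k$ fixed. To the best of our knowledge, it has remained open whether the bounds test keeps its level over the class of dynamic regressions. We answer this question asymptotically, for Gaussian noise and $k=o(n)$.

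\begin{itemize}
\item If $p=1$ and $|\theta_1|$ stays away from $1$ in $[0,1)$, the classical test is uniformly valid.
\item If $p=1$ and $|\theta_1|\le1$, the largest displacement of $r_n$ is $(\pi^2/4-1)k/n$ instead of $k/n$. The classical test is uniformly valid if and only if $k=o(\sqrt n)$, and a simple correction makes it valid for all $k=o(n)$.
\item If $p\ge2$ and there is a unit root, the displacement can be of order $\sqrt{k/n}$. A large but fixed number of exogenous regressors is then enough to invalidate both the bounds test and the Breusch-Godfrey test.
\end{itemize}

The displacement comes from the bias of the estimated autoregressive coefficient when many regressors are projected out. This type of bias is familiar from the work of Nickell \cite{Nickell} and of Mikusheva and S{\o}lvsten \cite{MS}. The constant $\pi^2/4$ already appears in the paper of Phillips \cite{Phillips02}, as the growth rate of the squared Dickey-Fuller ratio when many trigonometric trends are fitted. The main work here is to find the worst case for $\dn$ over all designs, all signals and all coefficients.

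\medskip

We first recall the static bounds. Section 2 contains the results for one non-explosive lag. Section 3 shows that the test fails with several lags or with an explosive one. The proofs are gathered in Section 4.

\medskip

Let $e_1,\dots,e_n$ be the canonical basis of $\dR^n$ and let $L$ be the lag matrix, defined by $Le_t=e_{t+1}$ for $t<n$ and $Le_n=0$. Then
\begin{equation}
\label{DefA}
r_n=\frac{\ip{\res}{A\res}}{\Vert\res\Vert^2}\hspace{1cm}\text{where}\hspace{1cm}A=\frac12\big(L+L'+e_1e_1'+e_ne_n'\big).
\end{equation}
The matrix $A$ has eigenvalues $\cos(\pi i/n)$, $0\le i<n$. The corresponding unit eigenvectors $u_i$ are proportional to $(\cos(\pi i(t-1/2)/n))_{1\le t\le n}$. In particular, $u_0$ is constant. We fix $0<\alpha<1/2$, we denote by $\Phi$ the standard normal distribution function, and we set
\begin{equation*}
z_\alpha=\Phi^{-1}(1-\alpha),\hspace{1.5cm}\Lambda_K=\sum_{i=0}^{K-1}\cos\frac{\pi i}{n}.
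\end{equation*}
Note that $\Lambda_K\sim K$ when $K=o(n)$.

\begin{lem}
\label{LEM_DW}
Among static null models with $K$ regressors, $\dn$ is stochastically smallest for the design $(u_{n-K},\dots,u_{n-1})$. Let $d_L(n,K)$ be its $\alpha$-quantile for this design. If $K=o(n)$, then
\begin{equation}
\label{Crit}
(n-K)\Big(1-\frac{d_L(n,K)}{2}\Big)=\Lambda_K+z_\alpha\sqrt n+o(\sqrt n).
\end{equation}
The same holds among designs containing a constant, with $u_{n-K}$ replaced by $u_0$.
\end{lem}

\begin{proof}
The extremal property is proved in \cite{DW50}. Expansion \eqref{Crit} is checked at the beginning of Section 4.
\end{proof}

\noindent{\bf Remarks and Notations.} \textit{For a matrix $H$, we write $H'$ for its transpose, $\Vert H\Vert$ for its operator norm and $\Vert H\Vert_2$ for its Hilbert-Schmidt norm. Projections are orthogonal. The letters $C$ and $c_0$ denote positive constants which may change from line to line. In order to treat two scales at once, $(b_n)$ is either the constant sequence $b_n=1$, or a sequence such that}
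\begin{equation}
\label{BN}
b_n\longrightarrow\infty,\hspace{1.5cm}b_n/\sqrt n\longrightarrow0.
\end{equation}
\textit{Given random variables $U_n$ and positive numbers $w_n$, consider}
\begin{equation*}
\limsup_{n\to\infty}\frac1{b_n^2}\log\dP\big(|U_n|>xw_n\big).
\end{equation*}
\textit{We write $U_n=o_*(w_n)$ if this quantity equals $-\infty$ for every $x>0$, and $U_n=O_*(w_n)$ if it tends to $-\infty$ as $x\to\infty$. These symbols obey the usual rules for sums and products. For $b_n=1$ they reduce to $o_P$ and $O_P$. Under \eqref{BN}, $o_*(1)$ means superexponential convergence to zero with speed $b_n^2$.}

\section{On the bounds with one lagged dependent variable}

In this section $p=1$, and we write $\theta$ for $\theta_1$. Given $k_n$ and $\vartheta_n\in[0,1]$, let $\cM_n$ be the class of all null models with $n$ observations, $k_n$ exogenous regressors and $|\theta|\le\vartheta_n$. No restriction is placed on $Z$, $\beta$, $X_0$ or $\sigma$. We shall use the following hypotheses.

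\begin{enumerate}[\bf{({H}.}1)]
\item $k_n\ge1$ and $k_n=o(n)$.
\item $n(1-\vartheta_n)/k_n\longrightarrow a\in[0,\infty]$.
\end{enumerate}

\noindent The full range $|\theta|\le1$ corresponds to $a=0$, and a fixed stable range to $a=\infty$. Define
\begin{equation}
\label{Kappa}
\psi(\phi)=\frac{\tan\phi}{\phi}\Big(\frac{\pi^2}{4}-\phi^2\Big),\hspace{1.5cm}\kappa(a)=\psi\Big(\arctan\frac a\pi\Big)-1.
\end{equation}
The partial fraction expansion of the tangent gives
\begin{equation*}
\psi(\phi)=2+2\sum_{i\ge2}\frac{\pi^2-4\phi^2}{(2i-1)^2\pi^2-4\phi^2}.
\end{equation*}
Hence $\psi$ is continuous and strictly decreasing on $[0,\pi/2]$, from $\pi^2/4$ to $2$. Consequently, $\kappa$ decreases strictly from
\begin{equation*}
\kappa(0)=\frac{\pi^2}{4}-1=1.467\ldots\hspace{1cm}\text{to}\hspace{1cm}\kappa(\infty)=1.
\end{equation*}

\begin{thm}
\label{THM_CLT}
Assume {\bf(H.1)}, {\bf(H.2)} and $k_n/\sqrt n\to c\in[0,\infty)$. Then, for all $x>c$,
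\begin{equation*}
\lim_{n\to\infty}\ \sup_{\cM_n}\ \dP\Big(\frac{\sqrt n}{2}\big(2-\dn\big)>x\Big)=1-\Phi\big(x-\kappa(a)c\big).
\end{equation*}
\end{thm}

\begin{thm}
\label{THM_MDP}
Assume {\bf(H.1)}, {\bf(H.2)}, \eqref{BN} and $k_n/(b_n\sqrt n)\to c\in[0,\infty)$. Then, for all $x\in\dR$,
\begin{equation*}
\lim_{n\to\infty}\frac1{b_n^2}\log\ \sup_{\cM_n}\ \dP\Big(\frac{\sqrt n}{2b_n}\big(2-\dn\big)>x\Big)=-\frac12\big(x-\kappa(a)c\big)_+^2.
\end{equation*}
\end{thm}

For static regressions, the same two limits hold with $1$ in place of $\kappa(a)$. We now turn to the test itself. If the tables are read at $K$ regressors, its size is
\begin{equation*}
\alpha_n(K)=\sup_{\cM_n}\ \dP\big(\dn<d_L(n,K)\big).
\end{equation*}
The classical procedure counts the lag as an ordinary regressor and takes $K=k_n+1$.

\begin{thm}
\label{THM_SIZE}
Assume {\bf(H.1)}.
\begin{enumerate}[\rm(i)]
\item If $\sup_n\vartheta_n<1$, then $\alpha_n(k_n+1)\to\alpha$.
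\item If {\bf(H.2)} holds with $a<\infty$ and $k_n/\sqrt n\to c\in[0,\infty]$, then
\begin{equation*}
\lim_{n\to\infty}\alpha_n(k_n+1)=1-\Phi\big(z_\alpha-(\kappa(a)-1)c\big).
\end{equation*}
In particular, for $\vartheta_n=1$, the classical test has asymptotic level $\alpha$ if and only if $k_n=o(\sqrt n)$.
\item Let $\vartheta_n=1$ and $K_n=\lceil\gamma k_n\rceil+1$. If $\gamma>\pi^2/4-1$, then $\limsup\alpha_n(K_n)\le\alpha$. If $0<\gamma<\pi^2/4-1$ and $k_n/\sqrt n\to\infty$, then $\alpha_n(K_n)\to1$.
\end{enumerate}
\end{thm}

\begin{rem}
For $|\theta|\le1$ and $k_n\sim\sqrt n$, the classical test at the nominal level $5\%$ has an asymptotic size of about $12\%$. By part {\rm(iii)}, the existing tables can be kept, provided that each exogenous regressor is counted $3/2$ times.
\end{rem}

\begin{rem}
For $a<\infty$, the displacement $\kappa(a)k/n$ is attained by the smooth design $(u_0,\dots,u_{k-1})$. In a static regression, this design moves $r_n$ by $-k/n$, in the opposite direction. The lag therefore reverses the effect of smooth regressors and amplifies it.
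\end{rem}

\begin{rem}
The least favorable designs can be chosen to contain a constant, so the three theorems are unchanged if an intercept is imposed. The upper bounds in Theorems \ref{THM_CLT} and \ref{THM_MDP} also hold for the other tail of $\dn$. By conditioning, all upper bounds extend to random $Z$ and $X_0$ that are jointly independent of the noise.
\end{rem}

\begin{proof}
The three theorems are proved in Sections 4.1 to 4.3.
\end{proof}

\section{On the failure of the bounds in the other cases}

With a second lag, the displacement is no longer of order $k/n$. This also affects the Breusch-Godfrey statistic. If $P$ denotes the projection on the space spanned by the $k+p$ regressors, this statistic is
\begin{equation}
\label{BG}
BG_n=\frac{n\,\ip{\res}{L\res}^2}{\Vert\res\Vert^2\,\Vert(I-P)L\res\Vert^2},
\end{equation}
and it is compared with a quantile of the $\chi^2_1$ distribution.

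\begin{thm}
\label{THM_TWO}
There is an absolute constant $C$ with the following property. Fix $p\ge2$ and a sign $\pm$, and let $4\le k_n=o(n)$. Then there are null models with $(\theta_1,\dots,\theta_p)=(1,0,\dots,0)$ and $k_n$ exogenous regressors, including a constant, such that for $n$ large enough
\begin{equation*}
\dP\Big(\pm r_n\ge\frac1{12}\sqrt{\frac{k_n}{n}}\Big)\ge1-\frac{C}{k_n}.
\end{equation*}
Consequently, over the null models with these autoregressive coefficients, the bounds test and the Breusch-Godfrey test both have size at least $1-C_\alpha/k_n$ for $n$ large enough, where $C_\alpha$ depends only on $\alpha$.
\end{thm}

For the Breusch-Godfrey test, two exogenous regressors are already enough to change the limit law.

\begin{thm}
\label{THM_BG}
Let $p=2$ and $k=2$. There is a sequence of null models with $(\theta_1,\theta_2)=(1,0)$, whose exogenous regressors are a constant and one sinusoid, along which $BG_n$ converges in distribution to $\tau^2$, where
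\begin{equation*}
\tau=\frac{\int_0^1\overline B_s\,dB_s}{\big(\int_0^1\overline B_s^{\,2}\,ds\big)^{1/2}},\hspace{1.5cm}\overline B_s=B_s-\int_0^1B_u\,du,
\end{equation*}
and $B$ is a standard Brownian motion.
\end{thm}

\begin{rem}
The law of $\tau$ is the Dickey-Fuller distribution with intercept, whose tabulated lower $10\%$ point is $-2.57$, see \cite{Fuller}. Along this sequence, the test at the nominal level $1\%$ thus rejects about $10\%$ of the time.
\end{rem}

\begin{rem}
The models of Theorems \ref{THM_TWO} and \ref{THM_BG} depend on $n$ and have a large signal-to-noise ratio. They do not contradict the results of \cite{Nielsen06}, which concern a fixed model. Neither do they contradict the small-disturbance theory of \cite{KingWu}, in which the lags are replaced by their means. In our models these means are collinear with the exogenous regressors, so that one random regressor survives in the limit.
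\end{rem}

Finally, the restriction $|\theta|\le1$ of Section 2 cannot be dropped. The mechanism is the one that causes inconsistency in singular explosive vector autoregressions \cite{Nielsen08}, \cite{PM}.

\begin{thm}
\label{THM_EXP}
Let $p=1$ and $|\theta|>1$. There is a null model with two exogenous regressors in which $r_n$ converges in probability to a nonzero constant having the sign of $-\theta$.
\end{thm}

\begin{proof}
The three theorems are proved in Section 4.4.
\end{proof}

\section{Proof of the main results}

By scaling we take $\sigma=1$, so that $\veps=(\veps_1,\dots,\veps_n)'$ is a standard Gaussian vector. We work along a sequence of models and drop the index $n$ from $k_n$, $b_n$ and $\theta_n$. We put
\begin{equation*}
\ell=b\sqrt n+k,\hspace{1cm}\text{so that}\hspace{1cm}b^2=o(\ell),\qquad\ell=o(n).
\end{equation*}
For a deterministic matrix $H$ and $s>0$, the Hanson-Wright inequality \cite{RV} states that $|\ip{\veps}{H\veps}-\tr H|\le C(\sqrt s\,\Vert H\Vert_2+s\Vert H\Vert)$ with probability at least $1-2e^{-s}$. Hence, for deterministic matrices $H$ and vectors $g$,
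\begin{equation}
\label{HW}
\ip{\veps}{H\veps}=\tr H+O_*\big(b\Vert H\Vert_2+b^2\Vert H\Vert\big),\hspace{1cm}\ip{g}{\veps}=O_*\big(b\Vert g\Vert\big).
\end{equation}

\begin{lem}
\label{LEM_W}
Let $W_n=\ip{\veps}{H_n\veps}+\ip{g_n}{\veps}$, where $H_n$ is strictly lower triangular, $\Vert H_n\Vert=O(1)$ and $\Vert g_n\Vert^2=O(n)$. Assume that $\Var(W_n)/n=(\Vert H_n\Vert_2^2+\Vert g_n\Vert^2)/n$ converges to $\sigma_W^2$. Then $W_n/\sqrt n$ converges in distribution to $\cN(0,\sigma_W^2)$. Under \eqref{BN}, $W_n/(b\sqrt n)$ satisfies a large deviation principle with speed $b^2$ and rate function $x^2/(2\sigma_W^2)$ if $\sigma_W>0$, and it is $o_*(1)$ if $\sigma_W=0$.
\end{lem}

\begin{proof}
Let $H=H_n+H_n'$, which has trace zero. For $s$ small enough,
\begin{equation*}
\log\dE\big[e^{sW_n}\big]=-\frac12\log\det(I-sH)+\frac{s^2}{2}\ip{g_n}{(I-sH)^{-1}g_n}=\frac{s^2}{2}\Var(W_n)+O(n|s|^3).
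\end{equation*}
Take $s$ proportional to $b/\sqrt n$. The result follows from the continuity theorem if $b=1$, and from the G\"artner-Ellis theorem \cite{DZ} otherwise.
\end{proof}

Let $\Pi$ be the projection on the deterministic regressors and let $M=I-\Pi$. The matrix $MAM-(L+L')/2$ has rank at most $2k+2$, norm at most $2$ and trace $1-\tr(\Pi A)$. Thus \eqref{HW} gives
\begin{equation}
\label{Static}
\begin{aligned}
N_0:=\ip{M\veps}{AM\veps}&=\ip{\veps}{L\veps}-\tr(\Pi A)+o_*(b\sqrt n),\\
\Vert M\veps\Vert^2&=n-k+O_*(b\sqrt n).
\end{aligned}
\end{equation}
For the designs of Lemma \ref{LEM_DW}, we have $-\tr(\Pi A)=\Lambda_K+O(1)$. Therefore $(n-K)r_n=\Lambda_K+\ip{\veps}{L\veps}+o_P(\sqrt n)$, and Lemma \ref{LEM_W} yields \eqref{Crit}.

\medskip

Suppose now that there is one more regressor $Y$, which is random. Define
\begin{equation*}
q=\Vert MY\Vert^2,\qquad m=\ip{MY}{\veps},\qquad\widetilde m=2\ip{M\veps}{AMY},\qquad A_2=\frac{\ip{MY}{AMY}}{q}.
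\end{equation*}
Then $|A_2|\le1$ and $\res=M\veps-(m/q)MY$, so that
\begin{equation}
\label{Decomp}
r_n=\frac{N_0+T}{\Vert M\veps\Vert^2-m^2/q}\hspace{1cm}\text{where}\hspace{1cm}T=-\frac{m\widetilde m}{q}+A_2\frac{m^2}{q}.
\end{equation}
In the model with one lag, $Y=(X_0,\dots,X_{n-1})'$ can be written as
\begin{equation*}
Y=\mu+R\veps,\hspace{1.5cm}R=(I-\theta L)^{-1}L,
\end{equation*}
where $\mu$ is deterministic. Since $R$ has rank $n-1>k$, we have $q>0$ almost surely. The vector $\mu$ carries all the dependence on $\beta$ and $X_0$, and we treat it as arbitrary.

\subsection*{}
\begin{center}
{\bf 4.1. The stable case.}
\end{center}

\begin{lem}
\label{LEM_STABLE}
Assume {\bf(H.1)} and $\sup_n|\theta_n|<1$. Let $\lambda=n/\dE[q]$ and
\begin{equation*}
W_n=\ip{\veps}{(L-\lambda R)\veps}-\lambda\ip{M\mu}{\veps}.
\end{equation*}
Then $W_n$ has the form considered in Lemma \ref{LEM_W}, $\Var(W_n)=(1-\lambda)n+o(n)$, and
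\begin{equation}
\label{StableBound}
\big|(n-k)r_n-W_n\big|\le\Lambda_k+o_*(b\sqrt n).
\end{equation}
If $\theta=0$, $\beta=0$, $X_0=n$ and $Z$ is one of the designs of Lemma \ref{LEM_DW} with $K=k$, then $\lambda\to0$ and
\begin{equation}
\label{StableSharp}
(n-k)r_n=W_n+\Lambda_k+o_*(b\sqrt n).
\end{equation}
\end{lem}

\begin{proof}
The norm of $R$ is bounded, and
\begin{equation*}
\bar q:=\dE[q]=\Vert M\mu\Vert^2+\Vert MR\Vert_2^2=\Vert M\mu\Vert^2+\frac{n}{1-\theta^2}+O(k).
\end{equation*}
Hence $s:=\lambda/(1-\theta^2)\le1+o(1)$ and $\lambda^2\Vert M\mu\Vert^2\le\lambda n$. Moreover,
\begin{equation*}
\Var(W_n)=(n-1)(1-2\lambda)+\lambda^2\big(\bar q+O(k)\big)=(1-\lambda)n+o(n).
\end{equation*}
Since $\tr R=0$ and $2\tr(AR)=n-1$, we deduce from \eqref{HW} that
\begin{align*}
q&=\bar q+O_*(b\sqrt{\bar q}\,),\hspace{1.5cm}\widetilde m=n+O(k)+O_*(b\sqrt{\bar q}\,),\\
m&=-\tr(\Pi R)+\ip{M\mu}{\veps}+\ip{\veps}{R\veps}+o_*(b\sqrt n)=O_*(k+b\sqrt{\bar q}\,).
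\end{align*}
Put $\ell'=b\sqrt n+\lambda k$. As $k=o(n)$, these estimates give
\begin{equation*}
\lambda m=O_*(\ell'),\qquad\frac{m^2}{q}=O_*\Big(\frac{\lambda k^2}{n}+b^2\Big)=o_*(\ell'),\qquad\frac{m\widetilde m}{q}=\lambda m+o_*(\ell').
\end{equation*}
In \eqref{Decomp}, the numerator is $O_*(\ell)$ and the denominator is $n-k+O_*(\ell')$. Together with \eqref{Static}, this leads to
\begin{equation}
\label{StableExp}
(n-k)r_n=W_n+\Delta+o_*(\ell'),\hspace{1.5cm}\Delta=-\tr\big(\Pi(A-\lambda R)\big).
\end{equation}

It remains to bound $\Delta$. We have
\begin{equation*}
L-(1-\theta^2)R=\theta L(\theta I-L)(I-\theta L)^{-1}.
\end{equation*}
This matrix has norm at most $|\theta|$, because for all $w\in\dR^n$,
\begin{equation*}
\Vert(\theta I-L)w\Vert^2-\Vert(I-\theta L)w\Vert^2=(1-\theta^2)\big(\Vert Lw\Vert^2-\Vert w\Vert^2\big)\le0.
\end{equation*}
In addition, $|\tr(\Pi A)|\le\Lambda_k$ and $\tr(\Pi A)=\tr(\Pi L)+O(1)$. Writing $A-\lambda R=(1-s)A+s(A-(1-\theta^2)R)$ and using $\Lambda_k\sim k$, we obtain
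\begin{equation*}
|\Delta|\le|1-s|\Lambda_k+s|\theta|k+O(1)\le\Lambda_k-c_0\lambda k+O(1)
\end{equation*}
for $n$ large enough, where $c_0>0$ depends on $\sup|\theta_n|$. The term $-c_0\lambda k$ absorbs the part $o_*(\lambda k)$ of the error in \eqref{StableExp}, which proves \eqref{StableBound}.

In the particular model of the statement, $\mu=ne_1$. The squared entries of the $u_i$ are at most $2/n$, so that $\Vert Me_1\Vert^2\ge1-2k/n$. Thus $\lambda=O(1/n)$ and $\Delta=\Lambda_k+O(1)$, and \eqref{StableSharp} follows from \eqref{StableExp}.
\end{proof}

When $\mu=0$, the variance $1-\lambda$ equals $\theta^2+o(1)$. This agrees with the rate function obtained in \cite{BDP} for $\rho=0$.

\subsection*{}
\begin{center}
{\bf 4.2. The neighborhood of a unit root.}
\end{center}

\begin{lem}
\label{LEM_UNIT}
Assume {\bf(H.1)}, {\bf(H.2)}, $|\theta_n|\le\vartheta_n$ and $|\theta_n|\to1$. Then
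\begin{equation}
\label{UnitBound}
\big|nr_n-\ip{\veps}{L\veps}\big|\le\kappa(a)k+o_*(\ell).
\end{equation}
If $a<\infty$, $\ell=O(k)$, $\theta_n=\vartheta_n$, $\beta=0$, $X_0=0$ and $Z=(u_0,\dots,u_{k-1})$, then
\begin{equation}
\label{UnitSharp}
nr_n=\ip{\veps}{L\veps}+\kappa(a)k+o_*(\ell).
\end{equation}
\end{lem}

\begin{proof}
In view of \eqref{Static} and \eqref{Decomp}, the bound \eqref{UnitBound} follows from
\begin{equation}
\label{Goal}
\frac{m^2}{q}=O_*(\ell)\hspace{1cm}\text{and}\hspace{1cm}\big|T-\tr(\Pi A)\big|\le\kappa(a)k+o_*(\ell).
\end{equation}
The difficulty is that $q$ need not be concentrated. We shall isolate a subspace of dimension $o(\ell)$ on which $Y$ is left arbitrary, and use concentration only on its complement.

\medskip

\noindent\textit{Step 1. Algebraic relations.} Let $J=I-\theta L$ and $v=J^{-1}e_1$. From $I+\theta R=J^{-1}$ and $LL'=I-e_1e_1'$, we get $RR'=(J'J)^{-1}-vv'$ and
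\begin{equation}
\label{Sym}
\theta(R+R')=(1-\theta^2)RR'+vv'-I.
\end{equation}
Furthermore,
\begin{equation}
\label{JJ}
J'J=(1+\theta^2)I-2\theta A+\theta e_1e_1'+\theta(1-\theta)e_ne_n'.
\end{equation}
If $\theta<0$, we replace $(\theta,A,R,\mu)$ by their opposites. This preserves \eqref{Goal}, \eqref{Sym}, the matrix $RR'$ and the product $\theta A$. We may therefore assume that $\theta\to1$ and, after relabelling, that
\begin{equation*}
Au_i=\cos(\omega_i)u_i\hspace{1cm}\text{with}\hspace{1cm}\frac{\pi i}{n}\le\omega_i\le\frac{\pi(i+1)}{n},\qquad0\le i<n.
\end{equation*}
Define
\begin{equation*}
f(\omega)=\frac1{1+\theta^2-2\theta\cos\omega},\hspace{1.5cm}\Sigma=\sum_{i\ge1}f(\omega_i)u_iu_i'.
\end{equation*}
By \eqref{JJ}, the matrix $RR'-\Sigma$ has rank at most $4$ when $\theta<1$. The same is true for $\theta=1$, by passing to the limit.

\medskip

\noindent\textit{Step 2. An explicit integral.} For $0<t\le n$ and $w>0$, let
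\begin{equation*}
\Gamma(t)=\frac n\pi\int_{\pi t/n}^{\pi}f(\omega)\,d\omega,\hspace{1.5cm}G(w)=\frac{n^2}{4w}-\frac{(1-\theta^2)^2w}{4}.
\end{equation*}
Both functions are decreasing, and $\Gamma(0)=n/(1-\theta^2)\in(0,\infty]$. Since $f$ is decreasing, we have for $1\le i<n$
\begin{equation}
\label{Riemann}
\Gamma(i+1)\le\sum_{i'\ge i}f(\omega_{i'})\le\Gamma(i-1).
\end{equation}
A direct integration gives
\begin{equation}
\label{Angle}
\frac{1-\theta^2}{n}\,\Gamma(t)=\frac2\pi\,\phi(t)\hspace{1cm}\text{where}\hspace{1cm}\phi(t)=\arctan\Big(\frac{1-\theta}{1+\theta}\cot\frac{\pi t}{2n}\Big).
\end{equation}
It follows that, uniformly for $0<t\le3\ell$,
\begin{equation}
\label{GGamma}
G(\Gamma(t))=\frac{n(1+\theta)^2}{2\pi}\tan\Big(\frac{\pi t}{2n}\Big)\psi(\phi(t))=t\,\psi(\phi(t))\,(1+o(1)),
\end{equation}
the case $\theta=1$ being obtained by continuity. Finally, put $h=1-\theta+\ell/n$, which tends to zero. As $f(\omega)$ is of the order of $((1-\theta)^2+\omega^2)^{-1}$, we have for $0<t\le3\ell$
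\begin{equation}
\label{GammaLow}
\Gamma(t)\ge\frac{c_0n}{h}\hspace{1cm}\text{and}\hspace{1cm}-\frac{d\Gamma}{dt}(t)\ge\frac{c_0}{h^2}.
\end{equation}

\medskip

\noindent\textit{Step 3. Removal of a small subspace.} Let $j=1$ if $1-\theta\ge\ell/n$, and $j=\lceil b^{1/2}\ell^{3/4}\rceil$ otherwise. Put $\chi=\sqrt j+b+\ell\sqrt{h/n}$. We claim that
\begin{equation}
\label{Small}
b^2f(\omega_j)=o(n/h),\hspace{1cm}\chi=o(\sqrt\ell\,),\hspace{1cm}\chi\sqrt{nh}=o(\ell).
\end{equation}
In the first case, this follows from $f\le4/h^2$, $nh\ge\ell$ and $b\sqrt n\le\ell$. In the second case, it follows from $f(\omega_j)\le Cn^2/j^2$, $nh\le2\ell$, $b^2\ell=o(j^2)$ and $j=o(\ell)$.

Let $M_1$ be the projection on the orthogonal complement of the space spanned by the columns of $Z$, the vectors $u_0,\dots,u_{j-1},\mu,v$ and the range of $RR'-\Sigma$. Then $M_0=M-M_1$ is a projection of rank at most $j+6$. By construction and by \eqref{Sym},
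\begin{equation}
\label{M1}
M_1Y=M_1R\veps,\qquad M_1RR'=M_1\Sigma,\qquad\theta M_1(R+R')=M_1\big((1-\theta^2)\Sigma-I\big).
\end{equation}
In particular, $\Vert M_1R\Vert^2\le f(\omega_j)$. We introduce the deterministic quantities
\begin{equation*}
q_1=\Vert M_1R\Vert_2^2=\tr(M_1\Sigma),\qquad y=\frac{(1-\theta^2)q_1}{n},\qquad A_1=\frac{\tr(AM_1\Sigma M_1)}{q_1}.
\end{equation*}
We have $|A_1|\le1$, and $0\le y\le1$ by \eqref{Riemann}.

We now bound $q_1$ from below. Let $F$ be the projection on the span of the $u_i$ such that $\omega_i\le\sqrt h$, and let $k_1=\tr(F\Pi)\in[0,k]$. Then
\begin{equation}
\label{TrPi}
-k\le-\tr(\Pi A)\le k-2k_1+o(\ell).
\end{equation}
The weights $w_i=\ip{u_i}{M_1u_i}$ belong to $[0,1]$, with $w_0=0$, and $q_1=\sum_{i\ge1}w_if(\omega_i)$. They satisfy
\begin{equation*}
\sum_{\omega_i\le\sqrt h}(1-w_i)\le k_1+j+6,\hspace{1.5cm}\sum_{\omega_i>\sqrt h}(1-w_i)f(\omega_i)\le\frac{C\ell}{h}.
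\end{equation*}
A deficit of given total mass reduces $q_1$ the most when it is placed on the lowest frequencies. Hence \eqref{Riemann} gives $q_1\ge\Gamma(k_1+j+8)-C\ell/h$. By the second bound in \eqref{GammaLow}, we obtain
\begin{equation}
\label{T1}
q_1\ge\Gamma(t_1)\hspace{1cm}\text{where}\hspace{1cm}t_1=k_1+j+8+C\ell h=k_1+o(\ell).
\end{equation}
Consequently, $q_1\ge c_0n/h$ and, by \eqref{GGamma},
\begin{equation}
\label{Gq1}
\frac{n^2(1-y^2)}{4q_1}=G(q_1)\le t_1\psi(\phi(t_1))+o(\ell)=O(\ell).
\end{equation}

\medskip

\noindent\textit{Step 4. Expansion of $T$.} By \eqref{Small}, $b\Vert M_1R\Vert=o(\sqrt{q_1})$. Hence \eqref{HW} gives
\begin{equation}
\label{q}
q=\Vert M_0Y\Vert^2+\Vert M_1R\veps\Vert^2=\Vert M_0Y\Vert^2+q_1(1+o_*(1)).
\end{equation}
In particular, $q_1/q\le1+o_*(1)$ and $n/\sqrt q=O_*(\sqrt{nh})$. Next, we write
\begin{equation*}
m=\ip{M_0\veps}{M_0Y}+\ip{\veps}{M_1R\veps},\qquad\frac{\widetilde m}{2}=\ip{M_0AM\veps}{M_0Y}+\ip{\veps}{MAM_1R\veps}.
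\end{equation*}
The vectors $M_0\veps$ and $M_0AM\veps$ have norm $O_*(\sqrt j+b)$, while $\Vert M_0Y\Vert\le\sqrt q$. The two quadratic forms differ from their traces by $O_*(b\sqrt{q_1})$. As for the traces, $|\tr(M_0AM_1R)|\le\sqrt{(j+6)q_1}$, and \eqref{M1} gives
\begin{align*}
2\theta\tr(M_1R)&=ny-\tr M_1=-n(1-y)+O(\ell),\\
2\theta\tr(M_1AM_1R)&=nyA_1-\tr(M_1A)=nyA_1+O(\ell).
\end{align*}
Since $\ell/\sqrt q=O_*(\ell\sqrt{h/n})$, we find that
\begin{equation*}
\frac{m}{\sqrt q}=-\frac{n(1-y)}{2\theta\sqrt q}+O_*(\chi),\hspace{1.5cm}\frac{\widetilde m}{\sqrt q}=\frac{nyA_1}{\theta\sqrt q}+O_*(\chi).
\end{equation*}
By \eqref{Gq1}, we have $n^2(1-y)/q=O_*(\ell)$. So the two leading terms are respectively $O_*(\sqrt\ell)$ and $O_*(\sqrt{nh})$, and their product is $O_*(\ell)$. This proves the first part of \eqref{Goal}. Using \eqref{Small} and $\theta\to1$, we also obtain
\begin{equation}
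\label{TExp}
T=\frac{n^2(1-y)}{4q}\Big(2yA_1+(1-y)A_2\Big)+o_*(\ell).
\end{equation}

\medskip

\noindent\textit{Step 5. Upper bound.} Let
\begin{equation*}
t^*=t_1+k-k_1=k+o(\ell),\qquad q^*=\Gamma(t^*),\qquad\phi^*=\phi(t^*),\qquad E=t^*\big(\psi(\phi^*)-2\big).
\end{equation*}
Note that $q^*\le q_1$ by \eqref{T1}. We claim that
\begin{equation}
\label{EBound}
0\le E\le(\kappa(a)-1)k+o(\ell).
\end{equation}
It suffices to check this along subsequences on which $k/\ell$ converges. If the limit is zero, then $E=o(\ell)$. Otherwise $t^*\sim k$, so that $\liminf\tan\phi^*\ge a/\pi$ by \eqref{Angle} and {\bf(H.2)}. The claim then follows from \eqref{Kappa} and the monotonicity of $\psi$.

Since $A_1,A_2\le1$, we infer from \eqref{TExp} that $T\le G(q_1)+o_*(\ell)$. The function $t\mapsto t(\psi(\phi(t))-2)$ is nondecreasing and $t_1\le t^*$. Thus \eqref{TrPi} and \eqref{Gq1} imply
\begin{equation}
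\label{Upper}
T-\tr(\Pi A)\le k+t_1\big(\psi(\phi(t_1))-2\big)+o_*(\ell)\le k+E+o_*(\ell).
\end{equation}

\medskip

\noindent\textit{Step 6. Lower bound.} Let $M_2$ be the projection on the intersection of the ranges of $F$ and $M_1$. This subspace is orthogonal to $u_0$ and has codimension at most $k+j+6$ in the range of $F$. Hence, by \eqref{Riemann} and \eqref{GammaLow},
\begin{equation*}
\tr(M_2\Sigma)\ge\Gamma(k+j+7)-\sum_{\omega_i>\sqrt h}f(\omega_i)\ge q^*-\frac{Cn}{\sqrt h}=q^*(1-o(1)).
\end{equation*}
As in \eqref{q}, we have $\Vert M_2Y\Vert^2=\tr(M_2\Sigma)+o_*(q_1)$. Moreover, $I+A\ge(1+\cos\sqrt h)M_2$ in the order of symmetric matrices. Therefore
\begin{equation}
\label{A12}
A_1\ge\frac{2q^*}{q_1}-1-o(1),\hspace{1.5cm}A_2\ge\frac{2q^*}{q}-1-o_*(1).
\end{equation}
Let $y^*=(1-\theta^2)q^*/n=2\phi^*/\pi$, so that $y^*\le y$. We distinguish two cases.

If $\phi^*\ge\pi/4$, then $y^*\ge1/2$. The first bound in \eqref{A12} and $A_2\ge-1$ give
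\begin{equation*}
2yA_1+(1-y)A_2\ge4y^*-1-y-o(1)\ge-o(1).
\end{equation*}
Hence $T\ge-o_*(\ell)$, by \eqref{TExp}.

If $\phi^*<\pi/4$, we use that both $A_1$ and $A_2$ are at least $2q^*/q-1-o_*(1)$. As $s(2s-1)\ge-1/8$ for every real $s$, \eqref{TExp} and \eqref{GGamma} give
\begin{align*}
T&\ge\frac{n^2(1-y^2)}{4q^*}\cdot\frac{q^*}{q}\Big(\frac{2q^*}{q}-1\Big)-o_*(\ell)\\
&\ge-\frac{G(q^*)}{8}-o_*(\ell)=-\frac{t^*\psi(\phi^*)}{8}-o_*(\ell).
\end{align*}
In this case $\psi(\phi^*)\ge\psi(\pi/4)=3\pi/4>16/7$, which means that $\psi(\phi^*)/8\le\psi(\phi^*)-2$.

In both cases $T\ge-E-o_*(\ell)$. Together with \eqref{TrPi}, \eqref{EBound} and \eqref{Upper}, this proves \eqref{Goal}, and hence \eqref{UnitBound}.

\medskip

\noindent\textit{Step 7. The extremal design.} For $0\le\theta<1$, relation \eqref{JJ} shows that $RR'\le((1+\theta^2)I-2\theta A)^{-1}$. Hence, for every projection $M$ such that $Mu_0=0$,
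\begin{equation}
\label{Dom}
MRR'M\le M\Sigma M.
\end{equation}
By continuity, this also holds for $\theta=1$.

Consider now the particular model of the statement, in which $\mu=0$. Since $j=o(k)$, the rank of $M_0$ is at most $6$. By \eqref{Dom}, $\Vert MR\Vert^2\le Cn^2/k^2$, so that
\begin{equation*}
\Vert M_0Y\Vert^2=O_*(b^2n^2/k^2)=o_*(n^2/k).
\end{equation*}
On the other hand, $\Gamma(t^*)\le q_1\le\Gamma(k-1)$. As $t^*\sim k$ and $a<\infty$, these two bounds are equivalent and of order $n^2/k$. Thus $q/q^*=1+o_*(1)$ by \eqref{q}, and \eqref{A12} shows that $A_1$ and $A_2$ are $1+o_*(1)$. We conclude from \eqref{TExp} and \eqref{GGamma} that
\begin{equation*}
T=G(q_1)+o_*(\ell)=(\kappa(a)+1)k+o_*(\ell).
\end{equation*}
Since $\tr(\Pi A)=\Lambda_k\sim k$, this proves \eqref{UnitSharp}.
\end{proof}

\subsection*{}
\begin{center}
{\bf 4.3. Proofs of Theorem \ref{THM_CLT}, Theorem \ref{THM_MDP} and Theorem \ref{THM_SIZE}.}
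\end{center}

For the upper bounds, it is enough to consider an arbitrary sequence of models in $\cM_n$, and to argue along subsequences on which $\theta_n$ converges. If the limit belongs to $(-1,1)$, we also arrange that $\lambda$ converges and we apply Lemma \ref{LEM_STABLE}. Otherwise we apply Lemma \ref{LEM_UNIT} with $W_n=\ip{\veps}{L\veps}$. In both situations $W_n$ satisfies the assumptions of Lemma \ref{LEM_W}, and
\begin{equation}
\label{Both}
|nr_n-W_n|\le\kappa'k+o_*(\ell),
\end{equation}
with $\kappa'=1$ and $\sigma_W\le1$ in the first situation, and $\kappa'=\kappa(a)$ and $\sigma_W=1$ in the second one.

\medskip

\noindent{\bf Proofs of Theorem \ref{THM_CLT} and Theorem \ref{THM_MDP}.} Here $k/(b\sqrt n)\to c$ and $\ell=O(b\sqrt n)$. For $b=1$ and $x>c$, it follows from \eqref{Both} and Lemma \ref{LEM_W} that
\begin{equation*}
\limsup_{n\to\infty}\dP\big(\sqrt n\,r_n>x\big)\le1-\Phi(x-\kappa'c)\le1-\Phi(x-\kappa(a)c).
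\end{equation*}
The condition $x>c$ is used only when $\sigma_W<1$. Under \eqref{BN}, we get in the same way
\begin{equation*}
\limsup_{n\to\infty}\frac1{b^2}\log\dP\big(\sqrt n\,r_n>xb\big)\le-\frac12\big(x-\kappa(a)c\big)_+^2.
\end{equation*}
For the lower bounds, we use the model of \eqref{StableSharp} if $c=0$ or $a=\infty$, and the model of \eqref{UnitSharp} otherwise. In each case $\sigma_W=1$ and
\begin{equation*}
\frac{\sqrt n}{b}\,r_n=\frac{W_n}{b\sqrt n}+\kappa(a)c+o_*(1).
\end{equation*}
By Lemma \ref{LEM_W}, both upper bounds are therefore attained. \hfill$\square$

\medskip

\noindent{\bf Proof of Theorem \ref{THM_SIZE}.} We take $b=1$. By \eqref{Crit}, the classical test rejects when
\begin{equation*}
(n-k)r_n>\Lambda_k+z_\alpha\sqrt n+o(\sqrt n).
\end{equation*}
Since $z_\alpha>0$ and $\sigma_W\le1$, part (i) follows from \eqref{StableBound} and \eqref{StableSharp}.

For $c<\infty$, the critical value for $\sqrt n\,r_n$ converges to $c+z_\alpha$. Part (ii) then follows from Theorem \ref{THM_CLT}, whose limit is continuous in $x$. For $c=\infty$, the model of \eqref{UnitSharp} satisfies $nr_n/k\to\kappa(a)>1$ in probability, whereas the critical value for $nr_n/k$ tends to $1$. The size thus tends to one. These arguments apply along subsequences, which gives the stated equivalence.

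In part (iii), the critical value for $nr_n$ is $\gamma k+z_\alpha\sqrt n+o(\ell)$. If $\gamma>\kappa(0)$, the term $(\gamma-\kappa(0))k$ absorbs the error $o_P(k)$ in \eqref{Both}, and the limiting rejection probability is at most $\alpha$. If $\gamma<\kappa(0)$ and $k/\sqrt n\to\infty$, we conclude with \eqref{UnitSharp} as before. \hfill$\square$

\subsection*{}
\begin{center}
{\bf 4.4. Proofs of Theorem \ref{THM_TWO}, Theorem \ref{THM_BG} and Theorem \ref{THM_EXP}.}
\end{center}

In the first two proofs, $R=(I-L)^{-1}L$, and $S=R\veps$ is the lagged random walk, so that $S-LS=L\veps$. The next lemma shows that a strong signal reduces the $p$ lags to a single random regressor, which we are free to choose.

\begin{lem}
\label{LEM_SIGNAL}
Let $p\ge2$, $k\ge2$ and $n\ge2k+p$. Let $c_1,\dots,c_p$ be real numbers with $c_1\ne1$ and $c_p\ne0$. Assume that the polynomial $1-\sum_ic_iz^i$ has no root of modulus one and argument $\pm\pi j/n$ with $0\le j\le k-2$. Let $\cZ\subset\dR^n$ be spanned by $u_0,\dots,u_{k-2}$ and by the solutions of the recursion $\xi_t=\sum_ic_i\xi_{t-i}$, and let
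\begin{equation*}
Y=\sum_{i=1}^pc_iL^{i-1}S-S.
\end{equation*}
Then there are null models, indexed by $\nu>0$, with $(\theta_1,\dots,\theta_p)=(1,0,\dots,0)$, in which the projection on the regressors converges almost surely, as $\nu\to\infty$, to the projection on $\cZ+\dR Y$. Their $k$ exogenous regressors are $u_0,\dots,u_{k-2}$ and one solution of the recursion.
\end{lem}

\begin{proof}
Let $\xi$ be the solution with $\xi_0=1$ and $\xi_{-1}=\dots=\xi_{1-p}=0$, and put $\zeta_t=\xi_t-\xi_{t-1}$. We take $Z=(\zeta,u_0,\dots,u_{k-2})$, $\beta=(\nu,0,\dots,0)'$, and the initial values $X_t=\nu\xi_t$ for $1-p\le t\le0$. The $i$th lag of $X$ is then the vector
\begin{equation*}
X^{(i)}=\nu\xi^{(i)}+L^{i-1}S\hspace{1cm}\text{where}\hspace{1cm}\xi^{(i)}=(\xi_{t-i})_{1\le t\le n}.
\end{equation*}
We have $\sum_ic_iX^{(i)}-X^{(1)}=\nu\zeta+Y$. Since $c_p\ne0$, the regression space is spanned by the columns of $Z$, by $Y$, and by the vectors $\xi^{(i)}+\nu^{-1}L^{i-1}S$ with $i<p$. The limits of these $k+p$ vectors span $\cZ+\dR Y$. It remains to see that this space has dimension $k+p$.

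The $\xi^{(i)}$ are linearly independent, as they form a triangular family. The cosines satisfy a recursion of order $2k-3$ that has no characteristic root in common with the recursion of $\xi$. As $n\ge2k+p$, it follows that $\dim\cZ=k+p-1$. Finally, $Y$ is the image of $\veps$ by a matrix of rank $n-1$, because $c_1\ne1$. Thus $Y\notin\cZ$ almost surely.
\end{proof}

By taking $\nu=\nu_n$ large enough, we can make our statistics differ from those of the limiting regression by at most $1/n$, outside an event of probability at most $1/n$, wherever the latter are defined. It is therefore enough to study the regression on $\cZ$ and $Y$. From now on, $M$ is the projection on $\cZ^\perp$.

\medskip

\noindent{\bf Proof of Theorem \ref{THM_TWO}.} Let $\eta=\mp\sqrt{k/n}$. For $p=2$, we apply Lemma \ref{LEM_SIGNAL} with $c_1=2-\eta$ and $c_2=-1$. The condition on the roots holds for $n$ large enough, since $0\le2-2\cos(\pi j/n)<\sqrt{k/n}$ for $j\le k$. We obtain
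\begin{equation}
\label{YTwo}
Y=L\veps-\eta S.
\end{equation}
For $p\ge3$, we keep $c_1$ and $c_2$, set $c_i=0$ for $2<i<p$, and choose $c_p\in(0,n^{-3})$ outside the finite set excluded by the lemma. This adds to $Y$ a vector of norm at most $n^{-2}\Vert\veps\Vert$, which has no effect on the estimates below.

Write $MY=H\veps$ with $H=M(L-\eta R)$. By \eqref{Dom} and \eqref{Riemann} with $\theta=1$,
\begin{equation*}
\Vert MR\Vert^2\le\frac{Cn^2}{k^2},\hspace{1.5cm}\Vert MR\Vert_2^2\le\Gamma(k-2)\le\frac{n^2}{\pi^2(k-2)}.
\end{equation*}
As $k\ge4$, we have $\eta^2\Vert MR\Vert_2^2\le n/4$. Therefore
\begin{equation*}
\Vert H\Vert^2\le\frac{Cn}{k},\hspace{1.5cm}\frac n4-o(n)\le\Vert H\Vert_2^2\le\frac{9n}{4}.
\end{equation*}
Since $Mu_0=0$, relation \eqref{Sym} with $\theta=1$ gives $M(R+R')M=-M$. Hence $\tr(MR)=-\tr(M)/2$ and $\tr(MAMR)=-\tr(MA)/2=O(k)$. It follows that
\begin{equation*}
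\dE[m]=\frac{\eta n}{2}+O(k),\hspace{1cm}\dE[\widetilde m]=n+O(k),\hspace{1cm}\dE[N_0]=O(k).
\end{equation*}
The variances of $m$, $\widetilde m$ and $N_0$ are at most $Cn$, and $\Var(q)\le Cn^2/k$. Note that $|\eta|n=\sqrt{nk}$ and $k=o(\sqrt{nk})$. By Chebyshev's inequality, for $n$ large enough, the following bounds hold with probability at least $1-C/k$:
\begin{gather*}
\frac n5\le q\le3n,\qquad\frac13\le\frac{m}{\eta n}\le\frac23,\qquad\widetilde m\ge0.99\,n,\\
|N_0|\le\frac{\sqrt{nk}}{200},\qquad\Vert\veps\Vert^2\le1.1\,n.
\end{gather*}
On this event, $m^2/q\le3k$ and $\mp m\widetilde m/q\ge0.11\sqrt{nk}$. Thus $\pm(N_0+T)\ge\sqrt{nk}/10$ for $n$ large enough, and \eqref{Decomp} gives $\pm r_n\ge\sqrt{k/n}/11$. This proves the first assertion.

By \eqref{Crit}, the critical value of the bounds test for $r_n$ is $(z_\alpha+o(1))/\sqrt n+O(k/n)$. It is smaller than $\sqrt{k/n}/12$ when $k$ exceeds a constant depending on $\alpha$ and $n$ is large. For the Breusch-Godfrey test, we take the negative sign. By \eqref{DefA}, $\ip{\res}{L\res}\le r_n\Vert\res\Vert^2$, so that \eqref{BG} gives $BG_n\ge nr_n^2\ge k/144$ on the event considered. The remaining values of $k$ are covered by enlarging $C_\alpha$. \hfill$\square$

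\medskip

\noindent{\bf Proof of Theorem \ref{THM_BG}.} Let $\omega=2\pi\lfloor n^{5/8}\rfloor/n$ and $\eta=2-2\cos\omega$, which is of order $n^{-3/4}$. We apply Lemma \ref{LEM_SIGNAL} with $k=p=2$, $c_1=2-\eta$ and $c_2=-1$. Then $Y$ is given by \eqref{YTwo}, and $\cZ$ is spanned by the three orthogonal vectors $(1)_t$, $(\cos\omega t)_t$ and $(\sin\omega t)_t$. The partial sums of the two sinusoids are $O(1/\omega)$, so the projection of $S$ on them has norm $O_P(1/\omega)=o_P(n)$. The standard unit root asymptotics \cite{Phillips87} thus give the convergence in distribution
\begin{equation}
\label{DF}
\Big(\frac{\ip{MS}{\veps}}{n},\frac{\Vert MS\Vert^2}{n^2}\Big)\longrightarrow\Big(\int_0^1\overline B_s\,dB_s,\int_0^1\overline B_s^{\,2}\,ds\Big).
\end{equation}
Since $\Vert R\Vert_2\le n$, computing means and variances yields
\begin{gather*}
\Vert MY\Vert^2=n(1+o_P(1)),\qquad\ip{MY}{S}=O_P(n^{5/4}),\\
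\ip{MY}{\veps}=O_P(\sqrt n),\qquad\ip{MY}{L'\veps}=O_P(\sqrt n).
\end{gather*}
Let $P$ be the projection on $\cZ+\dR Y$. By these estimates, $\Vert P\veps\Vert$ and $\Vert PL'\veps\Vert$ are $O_P(1)$, and hence $\ip{\res}{LP\veps}=O_P(1)$. As $L\res=Y+\eta S-LP\veps$ and $(I-P)Y=0$, we get
\begin{equation*}
\ip{\res}{L\res}=\eta\ip{(I-P)S}{\veps}+O_P(1),\qquad\Vert(I-P)L\res\Vert=\eta\Vert(I-P)S\Vert+O_P(1).
\end{equation*}
The difference $MS-(I-P)S$ is the projection of $S$ on $MY$. Its norm and its inner product with $\veps$ are both $O_P(n^{3/4})$, so $M$ may be replaced by $I-P$ in \eqref{DF}. Since $\eta n\to\infty$ and $\Vert\res\Vert^2/n\to1$ in probability, the result follows from \eqref{BG}. \hfill$\square$

\medskip

\noindent{\bf Proof of Theorem \ref{THM_EXP}.} Let $\xi_t=\cos(\pi t/2)$. We take $X_0=1$, $z_t=(\theta^{t-1},\xi_t-\theta\xi_{t-1})'$ and $\beta=(0,1)'$. Up to a multiple of the first column of $Z$, the lag vector $Y$ is equal to
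\begin{equation*}
(\xi_{t-1})_{1\le t\le n}-\sum_{i\ge0}\theta^{-i-1}(L')^i\veps.
\end{equation*}
The matrix acting on $\veps$ has bounded norm. The image of the first term by $M$ is, up to a vector of bounded norm, a sinusoid of period $4$ with mean square $s+o(1)$, where $s=1/(2+2\theta^2)$. Put $q_\infty=s+1/(\theta^2-1)$. By Chebyshev's inequality, we have in probability
\begin{equation*}
\frac qn\to q_\infty,\qquad\frac mn\to-\frac1\theta,\qquad\frac{\widetilde m}{n}\to-\frac1{\theta^2},\qquad\frac{qA_2}{n}\to\frac1{\theta(\theta^2-1)}.
\end{equation*}
Inserting these limits in \eqref{Decomp}, we find that
\begin{equation*}
r_n\longrightarrow-\frac{s}{\theta q_\infty(\theta^2q_\infty-1)}
\end{equation*}
in probability. Since $\theta^2q_\infty>1$, the limit has the sign of $-\theta$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{BP}
{\sc Bercu, B., and Pro\"ia, F.}
\newblock A sharp analysis on the asymptotic behavior of the Durbin-Watson statistic for the first-order autoregressive process.
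\newblock {\em ESAIM Probab. Stat. 17\/} (2013), 500--530.

\bibitem{BDP}
{\sc Bitseki Penda, S.~V., Djellout, H., and Pro\"ia, F.}
\newblock Moderate deviations for the Durbin-Watson statistic related to the first-order autoregressive process.
\newblock {\em arXiv:1201.3579\/} (2012).

\bibitem{Breusch}
{\sc Breusch, T.~S.}
\newblock Testing for autocorrelation in dynamic linear models.
\newblock {\em Australian Economic Papers 17\/} (1978), 334--355.

\bibitem{DZ}
{\sc Dembo, A., and Zeitouni, O.}
\newblock {\em Large deviations techniques and applications}, second edition.
\newblock Springer, 1998.

\bibitem{Durbin}
{\sc Durbin, J.}
\newblock Testing for serial correlation in least-squares regression when some of the regressors are lagged dependent variables.
\newblock {\em Econometrica 38\/} (1970), 410--421.

\bibitem{DW50}
{\sc Durbin, J., and Watson, G.~S.}
\newblock Testing for serial correlation in least squares regression. I.
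\newblock {\em Biometrika 37\/} (1950), 409--428.

\bibitem{DW51}
{\sc Durbin, J., and Watson, G.~S.}
\newblock Testing for serial correlation in least squares regression. II.
\newblock {\em Biometrika 38\/} (1951), 159--178.

\bibitem{Fuller}
{\sc Fuller, W.~A.}
\newblock {\em Introduction to statistical time series}.
\newblock Wiley, 1976.

\bibitem{Godfrey}
{\sc Godfrey, L.~G.}
\newblock Testing against general autoregressive and moving average error models when the regressors include lagged dependent variables.
\newblock {\em Econometrica 46\/} (1978), 1293--1301.

\bibitem{Inder}
{\sc Inder, B.~A.}
\newblock An approximation to the null distribution of the Durbin-Watson statistic in models containing lagged dependent variables.
\newblock {\em Econometric Theory 2\/} (1986), 413--428.

\bibitem{JYY}
{\sc Jiang, H., Yang, G., and Yu, M.}
\newblock Moderate deviations for the mildly stationary autoregressive models with dependent errors.
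\newblock {\em arXiv:1510.02862\/} (2015).

\bibitem{KingWu}
{\sc King, M.~L., and Wu, P.~X.}
\newblock Small-disturbance asymptotics and the Durbin-Watson and related tests in the dynamic regression model.
\newblock {\em J. Econometrics 47\/} (1991), 145--152.

\bibitem{Malinvaud}
{\sc Malinvaud, E.}
\newblock Estimation et pr\'evision dans les mod\`eles \'economiques autor\'egressifs.
\newblock {\em Review of the International Statistical Institute 29\/} (1961), 1--32.

\bibitem{MS}
{\sc Mikusheva, A., and S{\o}lvsten, M.}
\newblock Linear regression with weak exogeneity.
\newblock {\em arXiv:2308.08958\/} (2023).

\bibitem{NW}
{\sc Nerlove, M., and Wallis, K.~F.}
\newblock Use of the Durbin-Watson statistic in inappropriate situations.
\newblock {\em Econometrica 34\/} (1966), 235--238.

\bibitem{Nickell}
{\sc Nickell, S.}
\newblock Biases in dynamic models with fixed effects.
\newblock {\em Econometrica 49\/} (1981), 1417--1426.

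\bibitem{Nielsen06}
{\sc Nielsen, B.}
\newblock Order determination in general vector autoregressions.
\newblock In {\em Time series and related topics}, IMS Lecture Notes Monogr. Ser. 52 (2006), 93--112.

\bibitem{Nielsen08}
{\sc Nielsen, B.}
\newblock Singular vector autoregressions with deterministic terms: strong consistency and lag order determination.
\newblock {\em Working paper, Nuffield College, Oxford\/} (2008).

\bibitem{Phillips87}
{\sc Phillips, P.~C.~B.}
\newblock Time series regression with a unit root.
\newblock {\em Econometrica 55\/} (1987), 277--301.

\bibitem{Phillips02}
{\sc Phillips, P.~C.~B.}
\newblock New unit root asymptotics in the presence of deterministic trends.
\newblock {\em J. Econometrics 111\/} (2002), 323--353.

\bibitem{PM}
{\sc Phillips, P.~C.~B., and Magdalinos, T.}
\newblock Inconsistent VAR regression with common explosive roots.
\newblock {\em Econometric Theory 29\/} (2013), 808--837.

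\bibitem{Proia}
{\sc Pro\"ia, F.}
\newblock Further results on the h-test of Durbin for stable autoregressive processes.
\newblock {\em J. Multivariate Anal. 118\/} (2013), 77--101.

\bibitem{RV}
{\sc Rudelson, M., and Vershynin, R.}
\newblock Hanson-Wright inequality and sub-gaussian concentration.
\newblock {\em Electron. Commun. Probab. 18, no. 82\/} (2013), 1--9.

\end{thebibliography}

\end{document}
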